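\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Thresholds for Dangerous Closed Walks in the Super-Stable Roommates Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For the stable roommates problem with ties in a complete graph on $n$ vertices, Kamiyama characterized the existence of a super-stable matching by a linear inequality system extending that of Teo and Sethuraman. Its inequalities are indexed by dangerous closed walks, which may repeat vertices many times. We determine how far the repetitions and the length of these walks can be reduced. The walks with at most $n/8$ repeated visits already define the same polytope, and this polytope is the split closure of the basic relaxation. If only $r < n/8$ repeated visits are allowed, then, even without ties, the extension complexity can be $2^{\Omega(n-8r)}$, and testing membership is coNP-complete once $r \le n/8 - n^{\delta}$ for a fixed $\delta > 0$. In particular, both lower bounds hold for the system given by simple cycles. If the only aim is to characterize existence, then simple cycles suffice, and so do closed walks of length at most $3n/4$. The bounds $\lfloor n/8 \rfloor$ and $3n/4$ are both attained for every $n \ge 12$ with $n \equiv 4 \pmod 8$.
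\end{abstract}

\section{Introduction}

In the stable roommates problem, we look for a stable matching in a graph that need not be bipartite. Such a matching may fail to exist~\cite{GaleS62}, and Irving~\cite{Irving85} showed how to decide its existence in polynomial time. Irving and Manlove~\cite{IrvingM02} did the same for super-stable matchings when the preferences contain ties. The basic linear relaxation of the problem~\cite{AbeledoR94} can be feasible in an instance with no stable matching. Teo and Sethuraman~\cite{TeoS98} removed this defect by adding inequalities for odd cycles with cyclic preferences. Kamiyama~\cite{Kamiyama25} extended their theorem to super-stability. (See \cite{ChenDHZ12} for the integrality of the basic relaxation, \cite{HuG21} for super-stability in bipartite graphs, and \cite{Kamiyama25b} for strong stability.)

The inequalities of \cite{Kamiyama25} are indexed by \emph{dangerous closed walks}. Such a walk may pass through a single edge up to $4|E|$ times, where $E$ is the edge set. Both the rounding argument and the separation algorithm of \cite{Kamiyama25} produce walks with repeated vertices. For the stable set problem, the corresponding repetitions are inessential, because an odd closed walk contains an odd cycle. A dangerous odd closed walk, however, need not contain a dangerous odd cycle. This raises the question of which walks the system really needs.

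In this paper, we answer this question for the number of repeated visits and for the length. Let $n$ be the number of vertices. We first prove that the polytope of \cite{Kamiyama25} is defined by the walks that use each edge at most once, visit each vertex at most twice, and visit at most $n/8$ vertices twice. We also prove that it is the split closure of the basic relaxation. Hence no Chv\'atal--Gomory cut or split cut of that relaxation can strengthen it.

Our main lower bound says that the value $n/8$ is a threshold for tractability. For infinitely many $n$, lowering $\lfloor n/8 \rfloor$ by one can change the polytope. If only $r$ repeated visits are allowed, then the extension complexity, which is $O(n^4)$ at the threshold, can be $2^{\Omega(n-8r)}$. Testing membership is coNP-complete when $r \le n/8 - n^{\delta}$ for a fixed $\delta > 0$. These bounds hold without ties. Thus, for $r = 0$, they apply to the odd cycle inequalities of \cite{TeoS98} if cycles are understood to be simple. Unless ${\rm P} = {\rm NP}$, polynomial-time separation of these inequalities requires that repeated vertices be admitted.

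We then ask which walks are needed merely to characterize existence. Here simple cycles suffice, and so do closed walks of length at most $3n/4$. We construct instances with ties in which the length $3n/4$ is necessary. Without ties, the length $n/2$ is enough.

Our proofs use several known ideas. The auxiliary graph in Section~\ref{section:auxiliary} rests on the self-duality lemma of \cite{Kamiyama25}. It combines the interval picture of \cite{TeoS98} with the view of stable matchings as solutions of a 2-SAT formula~\cite{Feder92}. The argument for the split closure adapts that of Camp\^elo and Cornu\'ejols~\cite{CampeloC09} for stable sets (see also \cite{GerardsS86}). Our hard instances use 4-cycle gadgets in the manner of Feder's reduction from vertex cover~\cite{Feder92}, and they encode paths avoiding forbidden pairs~\cite{GabowMO76}. Similar 4-cycles appear in hardness proofs for recognition problems in the recent preprint~\cite{Kernels26}. The bound on extension complexity is obtained by a reduction from stable set polytopes~\cite{GoosJW18,PelleritiP26}. The main new tool is Lemma~\ref{lemma:geodesic}. It reroutes a shortest path of the auxiliary graph so that the path follows the preferences with at most one repetition, and with none in one of its two directions.

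\section{Preliminaries}
\label{section:preliminaries}

We use the notation of \cite{Kamiyama25}. We write $[k] \coloneqq \{1,2,\dots,k\}$, and $x(W) \coloneqq \sum_{u \in W}x(u)$ for a vector $x$ and a set $W$ of coordinates.

An instance consists of a complete graph $G = (V,E)$ with an even number $n$ of vertices and, for each vertex $v$, a complete and transitive relation $\succsim_v$ on the set $E(v)$ of edges containing $v$. Its strict part is denoted by $\succ_v$. For $e \in E(v)$, we define
\begin{equation*}
E[\succ_v e] \coloneqq \{f \in E(v) \mid f \succ_v e\}, \qquad
E[e \succsim_v] \coloneqq \{f \in E(v) \mid e \succsim_v f\}.
\end{equation*}
A perfect matching $\mu$ is \emph{super-stable} if every edge $e \notin \mu$ has an end vertex that strictly prefers its edge in $\mu$ to $e$. Without ties, this is ordinary stability.

The \emph{basic relaxation} ${\bf F}$ is the set of vectors $x \in \mathbb{R}_+^E$ such that
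\begin{gather}
x(E(v)) = 1 \qquad (\forall v \in V), \label{eq:degree}\\
x(e) + \sum_{v \in e}x(E[\succ_v e]) \ge 1 \qquad (\forall e \in E). \label{eq:stable}
\end{gather}
Its integer points are exactly the characteristic vectors of the super-stable matchings. Under \eqref{eq:degree}, the inequality \eqref{eq:stable} for $e = \{v,w\}$ can be rewritten as
\begin{equation} \label{eq:stable2}
x(E[e \succsim_v] \setminus \{e\}) + x(E[e \succsim_w]) \le 1.
\end{equation}

Let $C = (v_0,v_1,\dots,v_k)$ be a closed walk in $G$, and let $e_i \coloneqq \{v_{i-1},v_i\}$, with indices modulo $k$. We call $k$ the \emph{length} of $C$, and we call $C$ \emph{odd} if $k$ is odd. Let ${\sf mult}(C)$ be the largest number of times that one edge appears among $e_1,\dots,e_k$. The number of \emph{repeated visits} of $C$ is
\begin{equation*}
{\sf rep}(C) \coloneqq k - |\{v_1,v_2,\dots,v_k\}|.
\end{equation*}
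A \emph{cycle} is a closed walk with $k \ge 3$ and ${\sf rep}(C) = 0$.

\begin{definition}
The closed walk $C$ is \emph{dangerous} if $e_{i+1} \succsim_{v_i} e_i$ for every $i \in [k]$. It is \emph{thin} if ${\sf mult}(C) = 1$, ${\sf rep}(C) \le n/8$, and no vertex appears more than twice among $v_1,\dots,v_k$.
\end{definition}

The inequality associated with a dangerous closed walk $C$ is
\begin{equation} \label{eq:walk}
\sum_{i \in [k]}\tau_i(x) \le \lfloor k/2 \rfloor,
\qquad \mbox{where } \tau_i(x) \coloneqq x(E[e_i \succsim_{v_i}] \setminus \{e_{i+1}\}).
\end{equation}
We call $\tau_i(x)$ the \emph{term} of the $i$th visit, and we define ${\sf slack}_C(x) \coloneqq k - 2\sum_{i \in [k]}\tau_i(x)$. For odd $C$, the inequality \eqref{eq:walk} says that ${\sf slack}_C(x) \ge 1$.

Let $\mathcal{D}$ be the set of dangerous closed walks $C$ with ${\sf mult}(C) \le 4|E|$. The polytope ${\bf P}$ of \cite{Kamiyama25} consists of the vectors in ${\bf F}$ that satisfy \eqref{eq:walk} for all $C \in \mathcal{D}$. By \cite[Theorem~1]{Kamiyama25}, it is non-empty exactly when a super-stable matching exists. We consider the following two relaxations of ${\bf P}$, where $r$ and $\ell$ are non-negative integers.
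\begin{align*}
{\bf P}_r & \coloneqq \{x \in {\bf F} \mid \mbox{\eqref{eq:walk} holds for every $C \in \mathcal{D}$ with ${\sf rep}(C) \le r$}\},\\
{\bf Q}_{\ell} & \coloneqq \{x \in {\bf F} \mid \mbox{\eqref{eq:walk} holds for every $C \in \mathcal{D}$ of length at most $\ell$}\}.
\end{align*}

A \emph{split disjunction} is a set $D = \{x \mid \xi^{\top}x \le \zeta \mbox{ or } \xi^{\top}x \ge \zeta+1\}$ with an integer vector $\xi$ and an integer $\zeta$. The \emph{split closure} of ${\bf F}$ is the intersection of the sets ${\rm conv}({\bf F} \cap D)$ over all such $D$. The \emph{extension complexity} ${\sf xc}(R)$ of a polytope $R$ is the least number of inequalities in a linear system whose solution set projects onto $R$. Equations are not counted.

Our first theorem reduces the family $\mathcal{D}$, and the second shows that the reduction cannot be continued.

\begin{theorem} \label{theorem:upper}
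In every instance, ${\bf P}$ is the set of vectors in ${\bf F}$ that satisfy \eqref{eq:walk} for all thin dangerous closed walks. In particular, ${\bf P}_r = {\bf P}$ for every $r \ge \lfloor n/8 \rfloor$. Furthermore, ${\bf P}$ is the split closure of ${\bf F}$, and ${\sf xc}({\bf P}) = O(n^4)$.
\end{theorem}

\begin{theorem} \label{theorem:lower}
The following statements hold even for instances that have no ties and have a stable matching.
\begin{description}
\item[(i)] For every $n \ge 12$ with $n \equiv 4 \pmod 8$, there is an instance on $n$ vertices in which ${\bf P}_r \neq {\bf P}$ for every $r < \lfloor n/8 \rfloor$.
\item[(ii)] Fix $\delta > 0$. Let $r(n)$ be a non-negative integer, computable in time polynomial in $n$, such that $r(n) \le n/8 - n^{\delta}$ for all large $n$. Given an instance and a rational vector $x$, it is coNP-complete to decide whether $x \in {\bf P}_{r(n)}$.
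\item[(iii)] There are constants $c, \Delta > 0$ such that, for every even $n$ and every $r \ge 0$ with $n - 8r \ge \Delta$, some instance on $n$ vertices satisfies ${\sf xc}({\bf P}_r) \ge 2^{c(n-8r)}$.
\end{description}
\end{theorem}

By the equivalence of optimization and separation~\cite{GrotschelLS93}, (ii) implies that linear optimization over ${\bf P}_{r(n)}$ is NP-hard under Turing reductions. Statement (iii) uses a theorem from the preprint~\cite{PelleritiP26}. With the earlier bound of \cite{GoosJW18} in its place, the exponent loses a logarithmic factor.

The third theorem concerns existence only.

\begin{theorem} \label{theorem:existence}
The following statements hold.
\begin{description}
\item[(i)] In every instance, each of the conditions ${\bf P}_0 \neq \emptyset$ and ${\bf Q}_{\lfloor 3n/4 \rfloor} \neq \emptyset$ is equivalent to the existence of a super-stable matching.
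\item[(ii)] For every $n \ge 12$ with $n \equiv 4 \pmod 8$, there is an instance with ties on $n$ vertices that has no super-stable matching and satisfies ${\bf Q}_{3n/4-1} \neq \emptyset$.
\end{description}
\end{theorem}

The two restrictions in (i) are separate. We do not claim that they can be imposed at the same time.

We need two basic facts about ${\bf F}$.

\begin{lemma} \label{lemma:rounding}
For every dangerous closed walk $C$ and every $x \in {\bf F}$, we have ${\sf slack}_C(x) \ge 0$. Hence the inequalities of even walks are redundant, and ${\bf P}$ contains the split closure of ${\bf F}$.
\end{lemma}
\begin{proof}
Since $e_{i+1} \succsim_{v_i} e_i$, the inequality \eqref{eq:stable2} for $e_{i+1}$ gives $\tau_i(x) + \tau_{i+1}(x) \le 1$. Thus, the linear form $\sum_i \tau_i$ is at most $k/2$ on ${\bf F}$. It has integer coefficients, so it is at most $\lfloor k/2 \rfloor$ on the split closure.
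\end{proof}

\begin{lemma}[{\cite[Lemma~2]{Kamiyama25}}] \label{lemma:self_dual}
Let $x \in {\bf F}$ and $x(e) > 0$. Then \eqref{eq:stable} holds with equality for $e$. Furthermore, $x(f) = 0$ for every edge $f \neq e$ that is tied with $e$ at a common end vertex.
\end{lemma}

\section{An Auxiliary Graph}
\label{section:auxiliary}

In this section, we assume that ${\bf F} \neq \emptyset$. Let $S$ be the union of the supports of the vectors in ${\bf F}$, and let ${\bf F}^{\circ}$ be the set of vectors in ${\bf F}$ with support $S$. By convexity, ${\bf F}^{\circ}$ is dense in ${\bf F}$. By Lemma~\ref{lemma:self_dual}, the edges of $S$ at a vertex $v$ are strictly ordered. We denote them by $s_{v,1},\dots,s_{v,k_v}$, from the worst to the best. For $x \in {\bf F}$ and $0 \le j \le k_v$, we define
\begin{equation*}
y(v,j) \coloneqq x(s_{v,1}) + \dots + x(s_{v,j}).
\end{equation*}
For $e \in E(v)$, let $\langle v,e \rangle$ be the pair $(v,j)$ with $j = |S \cap E[e \succsim_v]|$. Then $y(\langle v,e \rangle) = x(E[e \succsim_v])$.

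For an edge in $S$, the inequality \eqref{eq:stable2} is tight on ${\bf F}^{\circ}$, and hence on ${\bf F}$. That is, if $\{v,w\} = s_{v,i} = s_{w,j}$, then
\begin{equation} \label{eq:tight}
y(v,i-1) + y(w,j) = 1 = y(v,i) + y(w,j-1).
\end{equation}
For an edge $e = \{v,w\} \notin S$, the inequality \eqref{eq:stable2} reads
\begin{equation} \label{eq:link}
y(\langle v,e \rangle) + y(\langle w,e \rangle) \le 1.
\end{equation}

A pair $a = (v,j)$ with $0 < j < k_v$ is called a \emph{gap at $v$}. Let $N$ be the set of gaps. We define ${\sf low}(a) \coloneqq s_{v,j}$ and ${\sf up}(a) \coloneqq s_{v,j+1}$. We write $a^+$ and $a^-$ for $(v,j+1)$ and $(v,j-1)$, and we say that they \emph{exist} if they are gaps. For $x \in {\bf F}^{\circ}$, the gaps are the pairs with $0 < y < 1$, and distinct gaps at one vertex have distinct values of $y$.

For a gap $a$ at $v$ with ${\sf up}(a) = \{v,w\}$, we define $\pi(a) \coloneqq \langle w,{\sf up}(a) \rangle$.

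\begin{lemma} \label{lemma:pi}
The following statements hold.
\begin{description}
\item[(i)] The map $\pi$ is a permutation of $N$, each of its orbits has at least three elements, and $y(\pi(a)) = 1 - y(a)$ for every gap $a$.
\item[(ii)] The gap $a^+$ exists if and only if $\pi(a)^-$ exists. In this case, $\pi(\pi(a)^-) = a^+$ and $y(a^+) - y(a) = y(\pi(a)) - y(\pi(a)^-)$.
\end{description}
\end{lemma}
\begin{proof}
Write $a = (v,i-1)$ and $\pi(a) = (w,j)$. By \eqref{eq:tight} for a vector in ${\bf F}^{\circ}$, the pair $(w,j)$ is a gap, and $(v,i)$ is a gap if and only if $(w,j-1)$ is. In the latter case, $\pi(w,j-1) = (v,i)$ by definition. The identities for $y$ also follow from \eqref{eq:tight}. Since ${\sf low}(\pi(a)) = {\sf up}(a)$, the gap $\pi(a)$ determines $a$. Finally, $\pi(a) \neq a$ because $v \neq w$, and $\pi^2(a) = a$ would give ${\sf up}(\pi(a)) = \{v,w\} = {\sf low}(\pi(a))$.
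\end{proof}

Define the undirected graph $\Gamma$ on $N$ with the following three kinds of edges.
\begin{itemize}
\item A \emph{chain edge} joins $a$ and $a^+$. It is \emph{even}, and its cost is $y(a^+) - y(a)$.
\item A \emph{$\pi$-edge} joins $a$ and $\pi(a)$. It is \emph{odd}, and it represents the edge ${\sf up}(a)$ of $G$.
\item A \emph{link} joins $\langle v,e \rangle$ and $\langle w,e \rangle$, where $e = \{v,w\} \notin S$ and both pairs are gaps. It is \emph{odd}, and it represents $e$.
\end{itemize}
The cost of an odd edge $\{a,b\}$ is $1 - y(a) - y(b)$. The graph $\Gamma$ does not depend on $x$, and its costs are non-negative affine functions on ${\bf F}$. The $\pi$-edges have cost $0$, and the chain edges have positive costs on ${\bf F}^{\circ}$.

We call a walk in $\Gamma$ a \emph{route}. Its \emph{parity} is that of the number of odd edges on it. An odd closed route is called a \emph{tour}. Let $\lambda(x)$ be the minimum cost of a tour, or $\infty$ if there is none. Every tour contains a tour that is a cycle of $\Gamma$. Thus, $\lambda$ is the minimum of finitely many affine functions.

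Along a route, the \emph{height} of an occurrence of a gap $a$ is $y(a)$ if it is preceded by an even number of odd edges, and $1 - y(a)$ otherwise. The cost of each edge is the absolute change of the height. This gives the following lemma.

\begin{lemma} \label{lemma:height}
An even route from $a$ to $b$ has cost at least $|y(a) - y(b)|$, with equality only if its heights are monotone. If $a$ and $b$ are at the same vertex, then the path of chain edges from $a$ to $b$ attains this cost.
\end{lemma}

We call the latter path the \emph{chain route} from $a$ to $b$. The odd edges cut a route into parts, each of which stays at one vertex of $G$ and may consist of a single gap. We call these parts \emph{visits}. A tour is read cyclically, and its odd edges represent an odd closed walk in $G$.

A route is \emph{forward} if it traverses each chain edge from $a$ to $a^+$ and each $\pi$-edge from $a$ to $\pi(a)$. Links may be traversed in either direction. A forward tour is \emph{admissible} if, whenever a link representing $e$ is immediately followed at a vertex $v$ by a link representing $f$, we have $f \succsim_v e$.

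\begin{lemma} \label{lemma:projection}
The closed walk $C$ represented by an admissible tour is dangerous, and ${\sf slack}_C(x)$ equals the cost of the tour.
\end{lemma}
\begin{proof}
Consider a visit at $v$ that starts at the gap $a$ and ends at the gap $b$. Let $e$ and $f$ be the edges of $C$ before and after it. Then $a = \langle v,e \rangle$, and so ${\sf up}(a) \succ_v e$. If $f \in S$, then $f = {\sf up}(b) \succ_v e$. If $f \notin S$, then $f \succsim_v {\sf low}(b)$. This gives $f \succsim_v e$ when $b \neq a$ or $e = {\sf low}(a)$, and admissibility covers the remaining case. Thus, $C$ is dangerous.

Since $f \succ_v e$ or $x(f) = 0$, the term of this visit is $y(a)$. Let the $i$th visit run from $a_i$ to $b_i$. Together with the next odd edge, it costs
\begin{equation*}
y(b_i) - y(a_i) + 1 - y(b_i) - y(a_{i+1}) = 1 - y(a_i) - y(a_{i+1}).
\end{equation*}
The sum of these values is ${\sf slack}_C(x)$.
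\end{proof}

To keep track of parities, we use a graph $\widetilde{\Gamma}$ on the set $N \times \mathbb{Z}_2$ of \emph{states}. For $\alpha = (a,\varepsilon)$, we define $\alpha^{\pm} \coloneqq (a^{\pm},\varepsilon)$ and $\pi(\alpha) \coloneqq (\pi(a),\varepsilon+1)$. The edges of $\widetilde{\Gamma}$ are $\{\alpha,\alpha^+\}$ and $\{\alpha,\pi(\alpha)\}$, with the same costs as in $\Gamma$. Hence its walks from $(a,0)$ to $(b,\varepsilon)$ correspond to the routes from $a$ to $b$ that have parity $\varepsilon$ and contain no link.

A \emph{track} is the set of states with a given vertex of $G$ and a given $\varepsilon$. A \emph{geodesic} is a walk in $\widetilde{\Gamma}$ of minimum cost between its ends. A walk is \emph{plain} if it has at most one visit in each track.

\begin{lemma} \label{lemma:geodesic}
Let $x \in {\bf F}^{\circ}$, and let $\alpha,\beta$ be states in the same component of $\widetilde{\Gamma}$.
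\begin{description}
\item[(i)] Assume that some geodesic from $\alpha$ to $\beta$ ends with the step $(\beta^-,\beta)$, or that none ends with the step $(\beta^+,\beta)$. Then there is a plain forward geodesic from $\alpha$ to $\beta$.
\item[(ii)] There is a plain forward geodesic from $\alpha$ to $\beta$ or from $\beta$ to $\alpha$.
\item[(iii)] There is a forward geodesic from $\alpha$ to $\beta$ that is plain, or consists of a plain walk followed by one $\pi$-edge.
\end{description}
\end{lemma}
\begin{proof}
Let $d(\gamma)$ be the distance from $\alpha$ to a state $\gamma$ in its component. We say that $\gamma$ is \emph{reached from below} if some geodesic from $\alpha$ ends with $(\gamma^-,\gamma)$, and \emph{reached from above} if some geodesic from $\alpha$ ends with $(\gamma^+,\gamma)$. If neither holds, then $\gamma$ is a \emph{base}. Since $d$ is constant on each orbit of $\pi$, Lemma~\ref{lemma:pi}(ii) implies that
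\begin{equation} \label{eq:above_below}
\mbox{$\gamma$ is reached from above} \iff \mbox{$\pi(\gamma)$ is reached from below}.
\end{equation}

\begin{claim} \label{claim:base}
If $\gamma$ is a base or is reached from below, then there is a forward geodesic from $\alpha$ to $\gamma$ on which every $\pi$-edge ends at a base.
\end{claim}
\begin{proof}
We use induction on $d(\gamma)$. First let $\gamma$ be reached from below. Then $d(\gamma^-) < d(\gamma)$, and so $\gamma^-$ is not reached from above. We apply the induction hypothesis to $\gamma^-$ and append the step $(\gamma^-,\gamma)$.

Next let $\gamma$ be a base. Suppose that its orbit consists of bases. Then the orbit contains $\alpha$, since a geodesic from outside would enter it through a chain edge. In this case, we follow $\pi$ from $\alpha$ to $\gamma$. Otherwise, take the least $i \ge 1$ such that $\gamma' \coloneqq \pi^{-i}(\gamma)$ is not a base. Since $\pi(\gamma')$ is a base, \eqref{eq:above_below} shows that $\gamma'$ is not reached from above. Hence it is reached from below. We apply the first case to $\gamma'$, which has $d(\gamma') = d(\gamma)$, and then follow $\pi$ to $\gamma$.
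\end{proof}

{\bf (i)} Among the geodesics given by Claim~\ref{claim:base} for $\beta$, take one with the fewest edges. It repeats no state. Suppose that it has two visits in one track, the earlier starting at $\gamma$ and the later at $\gamma'$. By Lemma~\ref{lemma:height}, the chain route from $\gamma$ to $\gamma'$ costs no more than the part of the geodesic between them. Since $\gamma \neq \gamma'$, some geodesic from $\alpha$ to $\gamma'$ ends with a chain edge. This is impossible because $\gamma'$ is a base.

{\bf (ii)} If the assumption of (i) fails, then $\beta$ is reached from above. The properties used to prove (i), including Lemma~\ref{lemma:pi}(ii), are preserved when we exchange $+$ with $-$, $\pi$ with $\pi^{-1}$, and $y$ with $1-y$. After this exchange, (i) applies. It gives a plain geodesic from $\alpha$ to $\beta$ whose reversal is forward.

{\bf (iii)} If the assumption of (i) fails, then $\beta$ is not reached from below. By \eqref{eq:above_below}, the state $\pi^{-1}(\beta)$ is not reached from above. We apply (i) to it and append the $\pi$-edge to $\beta$.
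\end{proof}

\section{Proof of Theorem~\ref{theorem:upper}}

The theorem is trivial if ${\bf F} = \emptyset$, so we assume that ${\bf F} \neq \emptyset$. In the next three lemmas, we fix $x \in {\bf F}^{\circ}$ with $\lambda(x) < \infty$. Let $q$ be the least number of links, counted with multiplicity, on a tour of cost $\lambda(x)$. A tour of cost $\lambda(x)$ with $q$ links is called \emph{optimal}. If $q \ge 1$, then the links cut an optimal tour into $q$ routes without links. We call them its \emph{pieces}.

\begin{lemma} \label{lemma:pieces}
Assume that $q \ge 1$. Every optimal tour has the following properties.
\begin{description}
\item[(i)] Any two occurrences of gaps at the same vertex lie in the same piece, and the part of the piece between them is even.
\item[(ii)] Let $O_i$ be the orbit of the first gap of the $i$th piece. Then the orbits $O_1,\dots,O_q$ are distinct, each has an even size of at least four, and all their gaps are at distinct vertices. In particular, $q \le n/4$.
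\end{description}
\end{lemma}
\begin{proof}
{\bf (i)} The two occurrences cut the tour into an even route and an odd route. By Lemma~\ref{lemma:height}, replacing the even route with the chain route does not increase the cost. By the choice of $q$, the even route contains no link.

{\bf (ii)} At the start of the $i$th piece, insert two laps around $O_i$, for all $i$ at once. The resulting tour is optimal, and we apply (i) to it. It follows that the orbits of different pieces meet disjoint sets of vertices, and that one lap is even. Thus, $|O_i| \ge 4$ by Lemma~\ref{lemma:pi}(i). Two gaps of $O_i$ at one vertex are joined by an even route of cost $0$. Hence they have the same value of $y$, and they coincide.
\end{proof}

\begin{lemma} \label{lemma:with_links}
If $q \ge 1$, then some thin dangerous odd closed walk $C$ satisfies ${\sf slack}_C(x) = \lambda(x)$.
\end{lemma}
\begin{proof}
Take an optimal tour, and let its $i$th piece run from $a_i$ to $b_i$. Each piece corresponds to a geodesic. We may replace it with any geodesic having the same ends. We choose forward replacements $R_i$ for the piece and $R_i'$ for its reversal as follows.

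If $a_i \neq b_i$, then we take one of $R_i,R_i'$ to be plain by Lemma~\ref{lemma:geodesic}(ii), and we take the other from Lemma~\ref{lemma:geodesic}(iii). If $a_i = b_i$, then the piece is even by Lemma~\ref{lemma:pieces}(i). Since the preferences are complete, in at least one direction the two adjacent links can follow each other without violating admissibility. In this direction we use the route with no edge. In the other direction we use one forward lap around $O_i$.

We obtain two admissible optimal tours, one with the pieces $R_1,\dots,R_q$ and one with the pieces $R_q',\dots,R_1'$. By Lemma~\ref{lemma:projection}, they represent dangerous odd closed walks $C$ and $C'$ of slack $\lambda(x)$. We apply Lemma~\ref{lemma:pieces} to these tours. Different pieces use disjoint sets of vertices. Each piece represents a simple path in $G$, possibly followed by one more edge, and for each $i$ at least one of $R_i,R_i'$ represents a simple path. Therefore, neither walk visits a vertex more than twice, and
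\begin{equation*}
{\sf rep}(C) + {\sf rep}(C') \le q \le n/4.
\end{equation*}

It remains to check that neither walk repeats an edge. An edge of $S$ could be repeated only as the last two edges of one piece. However, the proof of Lemma~\ref{lemma:projection} shows that an outgoing edge in $S$ is strictly preferred to the incoming edge. If a link is used twice, then both uses join the same two pieces. This forces $q = 2$, $a_1 = b_1$, and $a_2 = b_2$. Then the tour is even, which is a contradiction. Thus, $C$ or $C'$ is thin.
\end{proof}

\begin{lemma} \label{lemma:without_links}
If $q = 0$, then some dangerous odd cycle $C$ satisfies ${\sf slack}_C(x) = \lambda(x)$.
\end{lemma}
\begin{proof}
If $\lambda(x) = 0$, then an optimal tour consists of $\pi$-edges, and so some orbit has odd size. On this orbit $y = 1/2$. Hence its gaps are at distinct vertices, and one forward lap gives the required cycle.

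Assume that $\lambda(x) > 0$. The set of gaps on optimal tours is closed under $\pi$, because we can insert a step along a $\pi$-edge and back. Let $M$ be the maximum of $y$ on this set. Then the minimum is $1-M$. Every optimal tour has a chain edge, and so $M > 1/2$. We call a gap of this set \emph{high} if $y = M$ and \emph{low} if $y = 1-M$. At a high gap $g$, the only chain edge that an optimal tour can use is $\{g^-,g\}$. At a low gap $g$, it is $\{g,g^+\}$.

A \emph{frame} is a triple $(g,t,Y)$ with the following properties. The gap $g$ is high or low, and $t \ge 0$. The route $Y$ runs from $\pi^t(g)$ to $g$, and its first and last edges are chain edges (it may have only one edge). Finally, $(g,\pi(g),\dots,\pi^t(g))$ followed by $Y$ is an optimal tour.

A frame exists. To see this, take an optimal tour through a high gap, and take the maximal sequence of $\pi$-edges around that occurrence. High and low gaps alternate on the orbit, so the parity of this sequence is determined by its ends. Thus, we can replace it with a forward sequence. We fix a frame $(g,t,Y)$ with minimum $t$, and we put $h \coloneqq \pi^t(g)$.

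\begin{claim} \label{claim:frame}
We have $t \ge 1$, the gap $g$ is high, and the gap $h$ is low.
\end{claim}
\begin{proof}
If $t = 0$, then $Y$ begins and ends with the same chain edge in opposite directions. Deleting these two steps gives a cheaper tour. Hence $t \ge 1$.

Suppose that $g$ is low. Then $Y$ ends with $(g^+,g)$. By Lemma~\ref{lemma:pi}(ii), the odd route $(g^+,\pi(g)^-,\pi(g))$ has the same cost as this step. If $Y$ has at least two edges, then substituting this route for the last step gives a frame $(\pi(g),t-1,Y')$. If $Y$ has one edge, then $h = g^+$, $t \ge 2$, and $\pi(g)^- = \pi^{t-1}(g)$. In this case, the single step $Y' = (\pi(g)^-,\pi(g))$ gives a frame $(\pi(g),t-2,Y')$. Both cases contradict the choice of $t$. The case where $h$ is high is symmetric: we reverse the tour and make the exchange used for Lemma~\ref{lemma:geodesic}(ii).
\end{proof}

Thus, $t$ is odd, $Y$ is even, and $Y$ begins with $(h,h^+)$ and ends with $(g^-,g)$. If $Y$ has at least two edges, then the part between these steps is a geodesic from $(h^+,0)$ to $(g^-,0)$. No such geodesic passes through $(g,0)$, since otherwise there would be a cheaper tour. By Lemma~\ref{lemma:geodesic}(i), we may therefore assume that $Y$ is plain and forward. The tour is now admissible. By Lemma~\ref{lemma:projection}, it suffices to prove the following claim.

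\begin{claim}
Different visits of the tour are at different vertices.
\end{claim}
\begin{proof}
The visits of the tour are those of $Y$ and the single gaps $\pi^s(g)$ with $0 < s < t$. Suppose that two of them are at the same vertex. Choose occurrences $a$ and $b$ of gaps in them, taking an inner occurrence of $Y$ whenever possible. Let $A$ be the even one of the two routes into which $a$ and $b$ cut the tour. By optimality and Lemma~\ref{lemma:height}, the route $A$ has cost $|y(a) - y(b)|$, its heights are monotone, and replacing it with the chain route gives an optimal tour.

Suppose that both $a$ and $b$ are inner occurrences of $Y$. Since $Y$ is plain, its part between them is odd. Hence $A$ contains $(g^-,g,\pi(g),\dots,h,h^+)$. By Claim~\ref{claim:frame}, the first and last steps of this route change the height in opposite directions. This contradicts monotonicity.

Suppose that only $b$ is an inner occurrence of $Y$. Then $a = \pi^s(g)$ with $0 < s < t$. The route $A$ contains the last or the first edge of $Y$. Thus, it has positive cost, and the chain route replacing it has an edge. The replacement gives a frame $(a,t-s,Y')$ or $(g,s,Y')$, contrary to the choice of $t$.

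In the remaining case, we may write $a = \pi^s(g)$ and $b = \pi^{s'}(g)$ with $0 \le s < s' \le t$ and $s' - s < t$. If $s'-s$ is even, then $a$ and $b$ are the same gap, and we delete the $\pi$-edges between them. If $s'-s$ is odd, then one of them is high and the other is low, and replacing $A$ gives a frame $(a,s'-s,Y')$. Both operations decrease $t$.
\end{proof}

This proves the lemma.
\end{proof}

For the next lemma, we use the following theorem of Andersen, Cornu\'ejols, and Li~\cite{AndersenCL05}. Let $R \subseteq \mathbb{R}^d$ be defined by a rational inequality system of rank $d$, and let $D$ be a split disjunction. Then ${\rm conv}(R \cap D) = \bigcap_B {\rm conv}(R_B \cap D)$. Here $B$ ranges over the sets of $d$ linearly independent rows, and $R_B$ is defined by the rows in $B$.

\begin{lemma} \label{lemma:split}
Every $x \in {\bf F}$ with $\lambda(x) \ge 1$ belongs to the split closure of ${\bf F}$.
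\end{lemma}
\begin{proof}
If $N = \emptyset$, then $x$ is an integer vector. Assume that $N \neq \emptyset$. The map $x \mapsto (y(a))_{a \in N}$ is a bijection from ${\bf F}$ to the polytope $R$ defined by \eqref{eq:tight}, \eqref{eq:link}, and the inequalities $y(v,j-1) \le y(v,j)$, where $y(v,0) = 0$ and $y(v,k_v) = 1$. The inverse map is given by $x(s_{v,j}) = y(v,j) - y(v,j-1)$, and it has integer coefficients. Thus, a split disjunction for $x$ is also one for $y$. It suffices to prove that $y \in {\rm conv}(R_B \cap \mathbb{Z}^N)$ for each set $B$ of $|N|$ linearly independent rows.

Each row with two variables says that the cost of an edge of $\Gamma$ is non-negative or, for a $\pi$-edge, that it is non-positive. Every other non-trivial row is an integer bound on one variable. The two-variable rows of $B$ form a subgraph of $\Gamma$, and we can treat its components separately. Each component has as many rows as variables. We use the slacks $z$ of these rows as coordinates, so that the rows read $z \ge 0$.

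If the component is a tree with one additional bound, then its determinant is $\pm 1$. Its integer points correspond to all integer vectors $z$, and there is nothing to prove. Otherwise, it has exactly one cycle $Z$ and no bound, and its determinant is $\pm 2$. Let $\varepsilon \in \{0,1\}$ be the parity of $Z$ as a route. Each variable on $Z$ appears in two of its rows, and so integer points satisfy $z(Z) \equiv \varepsilon \pmod 2$. Since the determinant is $\pm 2$, they correspond to all integer vectors $z$ with this property. The convex hull of the non-negative ones is $\{z \ge 0 \mid z(Z) \ge \varepsilon\}$. Our point lies in this set because, if $\varepsilon = 1$, then $z(Z)$ is the cost of a tour.
\end{proof}

We can now prove Theorem~\ref{theorem:upper}. Let $\kappa(x)$ be the minimum slack of a thin dangerous odd closed walk, or $\infty$ if there is none. Lemmas~\ref{lemma:with_links} and \ref{lemma:without_links} give $\kappa \le \lambda$ on ${\bf F}^{\circ}$. Both functions are minima of finitely many affine functions, and so $\kappa \le \lambda$ on ${\bf F}$. By Lemmas~\ref{lemma:split} and \ref{lemma:rounding},
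\begin{equation*}
{\bf P} \subseteq \{x \in {\bf F} \mid \kappa(x) \ge 1\}
\subseteq \{x \in {\bf F} \mid \lambda(x) \ge 1\}
\subseteq (\mbox{the split closure of ${\bf F}$}) \subseteq {\bf P}.
\end{equation*}
Hence all these sets are equal.

The bound on ${\sf xc}({\bf P})$ follows from the standard formulation by potentials~\cite{Yannakakis91}. Add to $\widetilde{\Gamma}$ the edges $\{(a,\varepsilon),(b,\varepsilon+1)\}$ for all links $\{a,b\}$. Then $\lambda(x) \ge 1$ if and only if, for each gap $a$, some function on the states increases by at least $1$ from $(a,0)$ to $(a,1)$ and changes along each edge by at most its cost. There are $O(n^2)$ gaps and $O(n^2)$ edges, which gives $O(n^4)$ inequalities. \qed

\section{Proof of Theorem~\ref{theorem:lower}}

Let $K$ be a simple graph on a vertex set $U$ in which each vertex strictly orders its incident edges. For an even integer $n \ge 4|U|$, we define an instance $I(K,n)$. For each $u \in U$, we put $u_0 \coloneqq u$ and add vertices $u_1,u_2,u_3$, with indices modulo $4$. The four edges $\{u_j,u_{j+1}\}$ form the \emph{square} of $u$. We add $n - 4|U|$ further vertices and divide them into pairs. An edge of the complete graph is a \emph{dummy edge} if it is not an edge of $K$, an edge of a square, or one of these pairs.

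The preference list of $u_j$, from the best to the worst, is
\begin{equation*}
\{u_j,u_{j+1}\}, \quad \mbox{the edges of $K$ at $u$ in their given order (only if $j = 0$)}, \quad \{u_j,u_{j-1}\},
\end{equation*}
followed by the dummy edges in any strict order. A vertex in a pair ranks that pair first and its other edges in any strict order.

For $z \in [0,1]^U$, we define the vector $x^z$ by
\begin{equation*}
x^z(\{u_0,u_1\}) = x^z(\{u_2,u_3\}) = \frac{1+z(u)}{2}, \qquad
x^z(\{u_1,u_2\}) = x^z(\{u_3,u_0\}) = \frac{1-z(u)}{2},
\end{equation*}
with the value $1$ on the pairs and $0$ elsewhere. Then $x^z \in {\bf F}$. Indeed, the edge $\{u_j,u_{j+1}\}$ and the first choice of $u_{j+1}$ have total value $1$. For an edge of $K$ or a dummy edge, the first choice of each end vertex is a better edge of value at least $1/2$. Taking $z \equiv 1$ shows that $I(K,n)$ has a stable matching.

We record three facts about a dangerous closed walk $C$ and its terms at $x^z$.
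\begin{description}
\item[(F1)] If $C$ has a dummy edge, then the preceding edge is also a dummy edge. Hence all its edges are dummy edges, all its terms are $0$, and \eqref{eq:walk} holds.
\item[(F2)] The first choice of a vertex never contributes to a term at that vertex. Thus, if $z(u) = 0$, then all terms at $u_0,\dots,u_3$ are at most $1/2$. For any $z$, a visit of $u$ between two edges of $K$ has the term $(1-z(u))/2$.
\item[(F3)] In a closed walk in $K$, we can replace a visit of $u$ by $u_0,u_1,u_2,u_3,u_0$. The five new visits satisfy the condition for being dangerous, whatever the order at $u$ is. This adds $4$ to the length and, if done once at $u$, adds $1$ to ${\sf rep}$. If $z(u) = 0$, then the five terms are $1/2$.
\end{description}

A \emph{thread} is a set $T$ of vertices of degree two in $K$ such that $T$ induces a connected subgraph and every odd cycle of $K$ contains all edges meeting $T$. We orient these edges so that each vertex of $T$ has one entering edge and one leaving edge. A vertex of $T$ is \emph{ordinary} if it prefers its leaving edge, and \emph{reversed} otherwise.

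\begin{lemma} \label{lemma:thread}
Let $T$ be a thread, and let $C$ be a dangerous odd closed walk without dummy edges. Then there is an odd integer $\omega$ such that, for each edge meeting $T$, the number of its traversals by $C$ along the orientation minus the number against it is $\omega$. If an ordinary vertex is visited exactly once, then $\omega = 1$. If a reversed vertex is visited exactly once, then $\omega = -1$.
\end{lemma}
\begin{proof}
Deleting any edge meeting $T$ makes the graph of non-dummy edges bipartite. Hence $C$ traverses each such edge an odd number of times. For $u \in T$, the walk enters the square of $u$ as often as it leaves it. Thus, the two edges of $K$ at $u$ have the same net number of traversals. If $u$ is visited once, then this visit uses both edges, the worse one first.
\end{proof}

We first prove (i). Let $n = 4m$ with $m \ge 3$ odd, and let $K$ be a cycle of length $m$. Its vertex set is a thread. We make $(m-1)/2 = \lfloor n/8 \rfloor$ vertices reversed and the others ordinary, and we take $z \equiv 0$. By Lemma~\ref{lemma:thread}, a dangerous odd closed walk without dummy edges repeats all reversed vertices or all ordinary vertices. Together with (F1) and Lemma~\ref{lemma:rounding}, this gives $x^z \in {\bf P}_r$ for every $r < \lfloor n/8 \rfloor$. On the other hand, going once around $K$ and applying (F3) at the reversed vertices gives an odd walk in $\mathcal{D}$ of slack $0$. Thus, $x^z \notin {\bf P}$, and (i) follows.

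For (ii) and (iii), let $H$ be a graph on $[m]$ with a non-empty edge set $E_H$, and define
\begin{equation*}
\Sigma_H \coloneqq \{\sigma \in [0,1]^m \mid \mbox{$\sigma(X) \ge 1$ for every vertex cover $X$ of $H$}\}.
\end{equation*}

\begin{lemma} \label{lemma:reduction}
Let $r \ge 0$, and let $n \ge 8r + 12(m + |E_H| + 1)$ be even. In time polynomial in $n$, we can construct an instance $I(K,n)$ and an affine map $\sigma \mapsto x_{\sigma}$ such that, for every $\sigma \in [0,1]^m$, we have $x_{\sigma} \in {\bf P}_r$ if and only if $\sigma \in \Sigma_H$.
\end{lemma}
\begin{proof}
We describe $K$ together with an orientation. It has \emph{connectors} $c_0,\dots,c_m$ and a \emph{hub} $h_f$ for each $f \in E_H$. For each $i \in [m]$, we add two directed paths from $c_{i-1}$ to $c_i$, and we say that their edges have \emph{layer} $i$.
\begin{itemize}
\item The \emph{direct path} is $(c_{i-1},p_i,c_i)$, where $p_i$ is a new vertex.
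\item The \emph{hub path} passes through $c_{i-1}$, the hubs $h_f$ with $i \in f$ in some order, and $c_i$. It has one new vertex between any two consecutive vertices of this list.
\end{itemize}
Let $K_1$ be the graph formed by these paths. It has $3m + 3|E_H| + 1$ vertices. Each of its edges joins a connector or a hub to one of the new vertices, which have degree two. In particular, $K_1$ is bipartite, with all connectors on one side. We obtain $K$ by adding a directed \emph{return path} from $c_m$ to $c_0$ with $2r+2$ inner vertices. These vertices form a thread $T$, and $4|U| = 8r + 12(m+|E_H|+1) \le n$.

We make $r$ vertices of $T$ reversed. Every other vertex, except the hubs, prefers each leaving edge to each entering edge. For $f = \{i,j\}$ with $i < j$, let ${\sf in}_i,{\sf out}_i,{\sf in}_j,{\sf out}_j$ be the edges of layers $i$ and $j$ that enter and leave $h_f$. The order at $h_f$ is
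\begin{equation*}
{\sf out}_i \succ {\sf in}_i \succ {\sf out}_j \succ {\sf in}_j.
\end{equation*}
We define $x_{\sigma} \coloneqq x^z$, where $z(p_i) \coloneqq \sigma(i)$ for $i \in [m]$, and $z$ is $0$ elsewhere.

Let $X$ be a vertex cover of $H$. Follow the direct path of layer $i$ if $i \in X$ and the hub path otherwise, and then follow the return path. No hub is repeated, so this is an odd cycle in $K$. Applying (F3) at the reversed vertices gives a walk $C \in \mathcal{D}$ with ${\sf rep}(C) = r$ and ${\sf slack}_C(x_{\sigma}) = \sigma(X)$. Hence $x_{\sigma} \in {\bf P}_r$ implies that $\sigma \in \Sigma_H$.

Conversely, let $\sigma \in \Sigma_H$. By (F1) and Lemma~\ref{lemma:rounding}, it suffices to consider a dangerous odd closed walk $C$ without dummy edges such that ${\sf rep}(C) \le r$.

\begin{claim} \label{claim:cover}
There is a vertex cover $X$ of $H$ such that $C$ traverses the direct path of layer $i$ for every $i \in X$. Furthermore, $C$ uses no edge of the square of a vertex of $K_1$.
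\end{claim}
\begin{proof}
By Lemma~\ref{lemma:thread}, the walk $C$ visits every vertex of $T$. One of the $r+2$ ordinary vertices is visited only once, and so $\omega = 1$. Therefore, all $r$ reversed vertices are repeated, and no other vertex is. Using the square of a vertex of $K_1$ would repeat that vertex. This proves the second statement.

Each of $c_0$ and $c_m$ is visited once. Hence the two end edges of the return path are each traversed once, along their orientation. It follows that the part of $C$ in $K_1$ is a simple path from $c_0$ to $c_m$. By the preferences of the new vertices of degree two, this path follows the orientation.

The path starts in layer $1$ and ends in layer $m$. At a hub, the layer cannot increase, because ${\sf in}_i \succ {\sf out}_j$ for $i < j$. Thus, it increases only from $i$ to $i+1$ at $c_i$. A decrease would therefore force the path to pass through some connector twice. Hence the path consists of one direct path or hub path from each layer. Since no hub is repeated, the layers in which it takes the direct path form a vertex cover.
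\end{proof}

By Claim~\ref{claim:cover} and (F2), all terms of $C$ are at most $1/2$, and the term at $p_i$ is $(1-\sigma(i))/2$ for $i \in X$. Thus, ${\sf slack}_C(x_{\sigma}) \ge \sigma(X) \ge 1$.
\end{proof}

We now prove (ii). The problem belongs to coNP, because a walk with ${\sf rep}(C) \le r(n)$ has length at most $n + r(n)$. For hardness, let a graph $H$ and a positive integer $k$ be given. Choose a sufficiently large even $n$, polynomial in the size of $H$, such that $8n^{\delta} \ge 12(m+|E_H|+1)$. Apply Lemma~\ref{lemma:reduction} with $r = r(n)$ and $\sigma \equiv 1/k$. Then $x_{\sigma} \in {\bf P}_{r(n)}$ if and only if $H$ has no vertex cover with fewer than $k$ vertices. Deciding the latter is coNP-hard.

For (iii), let ${\sf STAB}(H)$ be the stable set polytope of $H$.

\begin{lemma} \label{lemma:xc}
The instance in Lemma~\ref{lemma:reduction} satisfies ${\sf xc}({\sf STAB}(H)) \le {\sf xc}({\bf P}_r) + 4m + 1$.
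\end{lemma}
\begin{proof}
Lemma~\ref{lemma:reduction} gives ${\sf xc}(\Sigma_H) \le {\sf xc}({\bf P}_r) + 2m$. The vertex cover polytope $W$ of $H$ is affinely isomorphic to ${\sf STAB}(H)$, and we claim that
\begin{equation*}
W = \{w \in [0,1]^m \mid \mbox{$\sigma^{\top}w \ge 1$ for every $\sigma \in \Sigma_H$}\}.
\end{equation*}
One inclusion is clear. Supersets of vertex covers are vertex covers, so a point $w \in [0,1]^m \setminus W$ lies outside $W + \mathbb{R}_+^m$. Thus, some $\sigma \ge 0$ satisfies $\sigma^{\top}w < 1 \le \sigma(X)$ for all vertex covers $X$. Truncating the entries of $\sigma$ at $1$ preserves these inequalities. This proves the claim.

As in \cite{Martin91}, we dualize the problem of minimizing $\sigma^{\top}w$ over a smallest extended formulation of the non-empty polytope $\Sigma_H$. The condition that the minimum is at least $1$ becomes a linear system in $w$ and the dual variables with ${\sf xc}(\Sigma_H) + 1$ inequalities. Adding the $2m$ bounds on $w$ proves the lemma.
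\end{proof}

Pelleriti and Pokutta~\cite[Main Theorem~4]{PelleritiP26} proved that there are constants $c',d > 0$ with the following property. For every sufficiently large $m$, some graph $H$ on $m$ vertices of maximum degree at most $d$ satisfies ${\sf xc}({\sf STAB}(H)) \ge 2^{c'm}$. Given $n$ and $r$, we take the largest $m$ with $12((d+1)m+1) \le n - 8r$. Then Lemma~\ref{lemma:xc} gives ${\sf xc}({\bf P}_r) \ge 2^{c'm} - 4m - 1$, which proves (iii). \qed

\medskip

When $r \le (1/8 - \delta)n$ for a fixed $\delta > 0$, the exponent in (iii) is optimal up to a constant factor. Indeed, the minimum slack of a dangerous odd closed walk with at most $r$ repeated visits is the length of a shortest path in an acyclic network. A node of this network records the visited set, the length, and the first and last directed edges. The arc lengths are affine in $x$, so potentials give ${\sf xc}({\bf P}_r) \le 2^n n^{O(1)}$.

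\section{Proof of Theorem~\ref{theorem:existence}}

By Lemma~\ref{lemma:rounding}, the characteristic vector of a super-stable matching belongs to ${\bf P}$, and hence to ${\bf P}_0$ and every ${\bf Q}_{\ell}$. For the converse in (i), we assume that no super-stable matching exists and that ${\bf F} \neq \emptyset$. We fix $x \in {\bf F}^{\circ}$ and define $N_0 \coloneqq \{a \in N \mid y(a) = 1/2\}$. This set is a union of orbits, its gaps are at distinct vertices, and every route inside it has cost $0$.

\begin{lemma} \label{lemma:cycle}
Some admissible tour of cost $0$ represents a cycle in $G$.
\end{lemma}
\begin{proof}
If $N_0$ contains an orbit of odd size, then we take one forward lap around it. Otherwise, each orbit in $N_0$ splits into two classes of alternate gaps. We regard them as complementary literals $L$ and $\overline{L}$. For each link inside $N_0$, we introduce the clause saying that the literals containing its ends are not both true.

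Suppose that this 2-SAT formula has a satisfying assignment. Round $y(a)$ to $1$ if $y(a) > 1/2$ or $a$ belongs to a true literal, and to $0$ otherwise. The rounded vector satisfies all rows of the polytope $R$ in the proof of Lemma~\ref{lemma:split}. For the $\pi$-edges and the chain edges, this is immediate. If both ends of a link were rounded to $1$, then both would lie in $N_0$ by \eqref{eq:link}, and a clause would be violated. An integer bound satisfied by a number in $(0,1)$ is satisfied by both $0$ and $1$. Thus, ${\bf F}$ has an integer point, contrary to our assumption.

Hence the formula is unsatisfiable, and its implication graph has a path from some literal to its complement~\cite{AspvallPT79}. Let $L_1,\dots,L_k,L_{k+1} = \overline{L_1}$ be a shortest such path over all literals. Then $L_1,\dots,L_k$ belong to distinct orbits. For each $i \in [k]$, a link joins a gap $b_i \in L_i$ to a gap $a_{i+1} \in \overline{L_{i+1}}$. We put $a_1 \coloneqq a_{k+1} \in L_1$.

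Join $a_i$ to $b_i$ by the shortest forward route in their orbit. This route is even for $i = 1$ and odd for $i \ge 2$. Together with the $k$ links, these routes form a forward tour that represents a cycle. We obtain a second such tour by taking the links in the reverse order and joining each $b_i$ to $a_i$. Two links can be consecutive only at $a_1 = b_1$. Thus, at least one of the two tours is admissible.
\end{proof}

\begin{lemma} \label{lemma:short}
Some dangerous odd closed walk of length at most $3n/4$ has slack $0$ at $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:cycle}, we have $\lambda(x) = 0$. Take an optimal tour, and let $q$ be its number of links. It has no chain edge.

Assume that $q = 0$. Then $N_0$ contains an orbit of odd size. A vertex $v$ with no gap in $N_0$ has a unique edge $s_{v,i}$ with $y(v,i-1) < 1/2 < y(v,i)$. By \eqref{eq:tight}, these edges pair up all such vertices. Hence $|N_0|$ is even, and $N_0$ contains two orbits of odd size. The smaller one gives a walk of length at most $n/2$.

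Assume that $q \ge 1$. The $i$th piece runs from $a_i$ to $b_i$ inside the orbit $O_i$ of Lemma~\ref{lemma:pieces}(ii). We form two admissible tours, one in each direction. If $a_i \neq b_i$, then we use the two forward arcs of $O_i$ between these gaps. If $a_i = b_i$, then we use no edge in one tour and a full lap in the other, as in the proof of Lemma~\ref{lemma:with_links}. Since $|O_i|$ is even, the parities are preserved. In both cases, the two routes have $|O_i| + 2$ visits in total. Thus, the lengths of the two closed walks add up to
\begin{equation*}
\sum_{i \in [q]}(|O_i| + 2) \le n + 2q \le 3n/2,
\end{equation*}
and we take the shorter one.
\end{proof}

All walks obtained in Lemmas~\ref{lemma:cycle} and \ref{lemma:short} belong to $\mathcal{D}$. There are finitely many of them, and ${\bf F}^{\circ}$ is dense in ${\bf F}$. Hence every vector in ${\bf F}$ has slack $0$ on a dangerous odd cycle, and on a dangerous odd closed walk of length at most $3n/4$. Therefore, ${\bf P}_0 = {\bf Q}_{\lfloor 3n/4 \rfloor} = \emptyset$. This proves (i).

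For (ii), let $n = 4m$ with $m \ge 3$ odd, and let $V \coloneqq \mathbb{Z}_m \times \mathbb{Z}_4$. The \emph{square edges} are $\{(i,j),(i,j+1)\}$. The \emph{cross edges} are $\{(i,2),(i+1,0)\}$ and $\{(i,3),(i+1,1)\}$, so each vertex lies on exactly one cross edge. The vertex $(i,j)$ has the edge to $(i,j+1)$ as its unique first choice. Next come the edge to $(i,j-1)$ and its cross edge, which are tied. All its other edges are strictly worse.

\begin{lemma}
This instance has no super-stable matching.
\end{lemma}
\begin{proof}
Suppose that $\mu$ is super-stable. If the first choice of $(i,j)$ is not in $\mu$, then the first choice of $(i,j+1)$ must be in $\mu$. Hence $\mu$ contains two opposite edges of each square. In the $i$th square, the vertices that miss their first choices are therefore $(i,0),(i,2)$ or $(i,1),(i,3)$. Since $m$ is odd, the same alternative holds in two consecutive squares. One of the cross edges between them is tied with the edge of $\mu$ at both of its ends. This contradicts super-stability.
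\end{proof}

\begin{lemma}
The vector $x$ with the value $1/2$ on the square edges and $0$ elsewhere belongs to ${\bf Q}_{3m-1}$.
\end{lemma}
\begin{proof}
A square edge has value $1/2$, and one of its ends has a better edge of value $1/2$. For every other edge, both ends have a better edge of value $1/2$. Thus, $x \in {\bf F}$.

The first choice of a vertex never contributes to a term at that vertex, so each term is $0$ or $1/2$. Hence a dangerous closed walk $C$ violating \eqref{eq:walk} is odd and has all terms equal to $1/2$. A visit has the term $0$ if it is entered through an edge that is neither a square edge nor a cross edge. The same holds for a visit of $(i,j)$ that is left towards $(i,j-1)$. Thus, $C$ consists of cross edges and steps from $(i,j)$ to $(i,j+1)$.

Lift $C$ to $\mathbb{Z} \times \mathbb{Z}_4$. Each step changes the parity of $i+j$. Since $C$ is odd, the total change of $i$ is a non-zero multiple of $m$. Represent $j$ in $\{0,1,2,3\}$, and define
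\begin{equation*}
\varphi(i,j) \coloneqq 3i + j, \qquad \psi(i,j) \coloneqq -3i + ((j+2) \bmod 4).
\end{equation*}
A step in a square changes each function by $1$ or $-3$, and a cross edge changes each by $\pm 1$. Along the lift of $C$, one of the two functions increases by at least $3m$. Hence $C$ has length at least $3m$.
\end{proof}

Since $3m = 3n/4$, these two lemmas prove (ii). \qed

\medskip

Finally, we show that ties are essential in (ii). Consider an instance without ties that has no stable matching. Tan~\cite{Tan91} proved that there is a permutation $\rho$ of $V$, called a stable partition, with the following properties. It has a cycle of odd length, possibly a fixed point. Its cycles of length at least three are dangerous. Furthermore, $E$ is covered by the sets $A_v \coloneqq E[\{\rho^{-1}(v),v\} \succsim_v]$, where $A_v \coloneqq \emptyset$ for a fixed point $v$.

Let $x \in {\bf F}$. For a cycle of $\rho$ of length $k$, the union of its sets $A_v$ has value at most $k/2$. This follows from \eqref{eq:stable2} for $k = 2$ and from Lemma~\ref{lemma:rounding} for $k \ge 3$. Since $x(E) = n/2$, all these bounds are tight. Thus, $\rho$ has no fixed point, and its odd cycles have slack $0$. Since $n$ is even, there are at least two odd cycles, and the shortest has length at most $n/2$. Hence ${\bf Q}_{n/2} = \emptyset$.

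\end{document}
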